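\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Horizon-Free Wasserstein Radii in Multistage Convex Optimization:\\ Out-of-Sample Guarantees and Optimal Conservatism}
\author{Claude}
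\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Wasserstein radius needed for an out-of-sample performance guarantee in distributionally robust multistage convex optimization (DR-MCO) with $T$ stages and $n$ samples per stage.
Zhang and Sun obtain this guarantee with radii that grow with $T$, at a conservatism of $O(T\sqrt{\ln T})$ for sub-Gaussian uncertainty and $O(T^{3/2})$ under third moments.
We show that for Lipschitz problems in which no nearly optimal policy is nearly riskless, the same model needs only second moments and a radius $O(n^{-1/2})$, once $n$ exceeds a threshold independent of $T$.
Under quadratic growth, a radius $O((nT)^{-1/2}+n^{-1})$ suffices. This radius \emph{decreases} with the horizon, and the conservatism is $O(\sqrt{T/n}+T/n)$.
We prove that these radii are optimal in $n$ and $T$, and that no method achieves a smaller order of conservatism.
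For arbitrary costs the radius must grow with $T$. Without our additional assumptions, we improve $T^{3/2}$ to the sharp order $T^{4/3}$, and to $T$ when the stages share one transport budget.
\end{abstract}

\section{Introduction}

In multistage convex optimization, a decision maker acts $T$ times and observes a random outcome between consecutive actions.
Often the distributions of these outcomes are known only through $n$ samples per stage.
Distributionally robust multistage convex optimization (DR-MCO) then replaces each of them by the worst distribution in a Wasserstein ball of radius $\rho$ around the empirical measure.
The appeal of this model is its \emph{out-of-sample performance guarantee}: with high probability, its optimal value is an upper bound on the true mean cost of its policy.
The price is a conservatism of order $T\rho$, so one wants the smallest radius that gives the guarantee.

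For a single random stage, this question has been studied extensively.
Mohajerin Esfahani and Kuhn~\cite{EK} use measure concentration~\cite{FG} to make the ball contain the true distribution, which takes a radius of order $n^{-1/\delta}$ in dimension $\delta\ge3$.
Radii of order $n^{-1/2}$, up to logarithms, are justified by Gao~\cite{Gao}, by Azizian, Iutzeler and Malick~\cite{AIM}, and by Le and Malick~\cite{LM}.
The last work obtains the guarantee with no remainder term, under a nondegeneracy condition that excludes constant losses.

In the multistage setting, the closest work is that of Zhang and Sun~\cite[Theorems 4 and 5]{ZS}, who require every ball to contain its true distribution.
For fixed $n$, their radius grows like $\sqrt{\ln T}$ for sub-Gaussian uncertainty and like $\sqrt T$ under finite third moments.
With Lipschitz value functions, the resulting conservatism is $O(T\sqrt{\ln T})$ and $O(T^{3/2})$, respectively.
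Related coverage arguments appear in~\cite{Yang,Ramani}, and Park, Jia and Hanasusanto~\cite{PJH} prove an $O(T^{3/2})$ suboptimality bound for Markovian data.
For sample average approximation, Milz and Shapiro~\cite{MS} prove central limit theorems at a fixed horizon.
Xie, Ma and Xin~\cite{XMX} obtain horizon-free per-period generalization bounds for base-stock inventory policies.

We show that the stages need not be protected one at a time.
The worst-case expectation adds a premium in each stage, and the premiums of all stages together can pay for the total sampling error.
The premiums add up linearly in $T$, while the leading sampling errors cancel as in a martingale.
This leads to the following contributions.
\begin{enumerate}
\item For nondegenerate Lipschitz problems with finite second moments, the model of~\cite{ZS} has the guarantee, with no remainder term, at a radius $O(n^{-1/2})$ for all $T$ and all $n\ge n_0$. Here $n_0$ does not depend on $T$.
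Under quadratic growth, the radius is $O((nT)^{-1/2}+n^{-1})$ and the conservatism is $O(\sqrt{T/n}+T/n)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}).
For long horizons, this radius is below even the single-stage order $n^{-1/2}$.
\item These radii are optimal in $n$ and $T$, and the conservatism is optimal among all procedures that return a policy and an upper confidence bound on its cost (Theorem~\ref{thm:lower}).
\item Nondegeneracy cannot be dropped.
With no assumption on the costs beyond those of~\cite{ZS}, the sharp order of the conservatism under $q$th moments is $T^{1+1/q}$ (Theorem~\ref{thm:general}).
A variant with a shared budget attains $O(T)$ under first moments alone (Proposition~\ref{prop:pooled}).
\end{enumerate}

Several of our tools are borrowed.
Lemma~\ref{lem:decomp} is the usual telescoping of Bellman residuals~\cite{EMGM}, recently used for dual dynamic programming by Lecl\`ere~\cite{Leclere}.
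The localization in Lemma~\ref{lem:conc} uses offset empirical processes, as in~\cite{LRS}.
Lemma~\ref{lem:transfer} is in the spirit of the total variance arguments of reinforcement learning~\cite{AMK}.
The main new step is a lower bound on the total premium along the data-dependent policy, derived from a condition on the true problem.

Section~\ref{sec:model} gives the model and the main theorem, which is proved in Section~\ref{sec:proof}.
Section~\ref{sec:sharp} treats lower bounds and degenerate problems, and Section~\ref{sec:conclusion} concludes.
The concentration estimates are in Appendix~\ref{sec:appendix}.

\section{Data-driven Model and Its Guarantees}\label{sec:model}

\subsection{Model Formulation}

Let $T\ge2$ and $N:=T-1$. Sums over $t$ run from $2$ to $T$ unless indicated otherwise.
The state spaces $\calX_t\subset\bbR^{d_t}$ are nonempty, compact and convex, and carry the Euclidean norm.
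The uncertainty sets $\Xi_t\subseteq\bbR^{\delta_t}$ are closed and carry any norm.
The sets $\calX_0=\{x_0\}$ and $\Xi_1=\{\xi_1\}$ are singletons.
Each cost $f_t(x_{t-1},x_t;\xi_t)\in[0,+\infty]$ is lower semicontinuous, and convex in the states.

The uncertainties $\xi_2,\dots,\xi_T$ are independent, with laws $\nu_t$ of finite mean.
The data are mutually independent samples $\hat\xi_{t,1},\dots,\hat\xi_{t,n}$ from each $\nu_t$, with empirical measures $\hat\nu_t$.
Write $\pair{h}{p}:=\int h\,dp$, let $W$ be the Wasserstein distance of order one, and let $\calP_t$ be the set of probability measures $p$ on $\Xi_t$ with $W(p,\hat\nu_t)\le\rho$. The radius $\rho$ is deterministic.
The DR-MCO model of~\cite{ZS}, without its optional moment constraints, is the recursion
\begin{equation}\label{eq:recursion}
Q_t(y;\xi):=\min_{z\in\calX_t}\{f_t(y,z;\xi)+\calQ_t(z)\},\qquad
\calQ_{t-1}(y):=\sup_{p\in\calP_t}\pair{Q_t(y;\cdot)}{p},\qquad \calQ_T:=0.
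\end{equation}
Its optimal value is $\hat v:=Q_1(x_0;\xi_1)$.

A \emph{policy} is a sequence $x=(x_1,\dots,x_T)$ in which $x_t\in\calX_t$ is a Borel function of $(\xi_2,\dots,\xi_t)$.
Its true mean cost is
\[
J(x):=\bbE_\nu\sum_{t=1}^Tf_t(x_{t-1},x_t;\xi_t).
\]
Here $\bbE_\nu$ integrates over a fresh trajectory with the data held fixed, whereas $\bbP$ refers to the data.
Let $\hat x$ be any policy that attains the minimum in~\eqref{eq:recursion} in every stage, and put $v^\Eval:=J(\hat x)$.
Value functions and policies are taken to be jointly measurable in the data.

Replacing $\calP_t$ by $\{\nu_t\}$ in~\eqref{eq:recursion} defines the true functions $Q_t^*$ and $\calQ_t^*$.
We fix a policy $x^*$ attaining the minima in this true recursion; it does not depend on the data.
The true optimal value $v^*:=Q_1^*(x_0;\xi_1)=J(x^*)=\min_xJ(x)$ is assumed finite.

The out-of-sample guarantee is the event $v^\Eval\le\hat v$, and we want it to have probability at least $1-\beta$ for a given $\beta\in(0,1)$.
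We measure conservatism by $\hat v-v^*$.
When the guarantee holds, this quantity bounds both the difference $\hat v-v^\Eval$ studied in~\cite{ZS} and the suboptimality $v^\Eval-v^*$.

\subsection{Out-of-Sample Guarantee and In-Sample Conservatism}

\begin{assumption}\label{as:reg}
There are constants $l,M,D,\sigma>0$ and an integer $d\ge1$ such that the following hold.
\begin{enumerate}
\item For all data and all $t\ge2$, the functions $Q_t$ and $Q_t^*$ are finite, $l$-Lipschitz in the uncertainty, and $M$-Lipschitz in the state.
\item Each $\calX_t$ has dimension $d_t\le d$ and diameter at most $D$.
\item With $\xi_t'$ an independent copy of $\xi_t$, either $\bbE\norm{\xi_t-\xi_t'}^2\le\sigma^2$ for all $t$ (the finite variance case), or $\bbE\exp(\norm{\xi_t-\xi_t'}^2/\sigma^2)\le2$ for all $t$ (the sub-Gaussian case).
\end{enumerate}
\end{assumption}

Zhang and Sun use Lipschitz continuity in the uncertainty for their conservatism bound, and use $M$, $D$ and $d$ in their analysis of dual dynamic programming.
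Part 1 holds, for example, if each $f_t$ is finite, $l$-Lipschitz in $\xi_t$, and $M$-Lipschitz in $x_{t-1}$.
We absorb the confidence level into an effective sample size:
\[
\bar n:=\beta n\quad\text{(finite variance case)},\qquad \bar n:=n/\ln(e/\beta)\quad\text{(sub-Gaussian case)}.
\]

The next assumption concerns only the true problem.
It says that no policy is both nearly optimal and nearly riskless.
Define the mean absolute deviation
\[
\omega_t^*(y):=\int\bigl|Q_t^*(y;\xi)-\calQ_{t-1}^*(y)\bigr|\,d\nu_t(\xi).
\]

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
There is $s>0$ such that every policy $x$ satisfies
\[
J(x)-v^*+\sum_t\bbE_\nu\,\omega_t^*(x_{t-1})\ge sN.
\]
\end{assumption}

Under Assumption~\ref{as:reg} we have $\omega_t^*\le l\sigma$, so taking $x=x^*$ shows that $s\le l\sigma$.
Finally, we call $\mu\ge0$ a \emph{growth modulus} if
\begin{equation}\label{eq:growth}
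J(x)-v^*\ge\mu\sum_t\bbE_\nu\norm{x_{t-1}-x_{t-1}^*}^2\quad\text{for every policy }x.
\end{equation}
The value $\mu=0$ is always allowed, and we read $1/0$ as $+\infty$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property.
Let Assumption~\ref{as:reg} hold, let $\mu\ge0$ be a growth modulus, let $K\ge1$, and suppose that
\begin{equation}\label{eq:radius}
\rho\ \ge\ CK\left(\frac{\sigma}{\sqrt{\bar nN}}+\frac1l\min\left\{MD\sqrt{\frac d{\bar n}},\ \frac{KM^2d}{\mu\bar n}\right\}\right).
\end{equation}
\begin{enumerate}
\item With probability at least $1-\beta$, we have $v^\Eval-\frac{1}{4K}lN\rho\le\hat v\le v^*+\frac98lN\rho$.
\item Suppose in addition that Assumption~\ref{as:nondeg} holds, that $K=l\sigma/s$, and that
\begin{equation}\label{eq:small}
l\rho+C\,\frac{l\sigma+MD\sqrt d}{\sqrt{\bar n}}\le\frac{s^2}{256\max\{s,MD\}}.
\end{equation}
Then, with probability at least $1-\beta$,
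\[
v^*\le v^\Eval\le\hat v\le v^*+\tfrac98\,lN\rho.
\]
\end{enumerate}
\end{theorem}

Part 2 is the out-of-sample guarantee.
Part 1 shows that without nondegeneracy, and for every $n$, adding $lN\rho/4$ to $\hat v$ gives a valid upper bound with the same order of conservatism.
As in~\cite{ZS}, we read off the dependence on $T$ with the problem constants held fixed.

\begin{corollary}\label{cor:rates}
Fix $\beta$, $\mu$, and the constants in Assumptions~\ref{as:reg} and~\ref{as:nondeg}.
Let $\rho$ be the smallest radius allowed by~\eqref{eq:radius} with $K=l\sigma/s$.
There is $n_0$ such that, for all $n\ge n_0$ and all $T\ge2$, with probability at least $1-\beta$ we have $v^\Eval\le\hat v$ and
\begin{align*}
\rho&=O\Bigl(\frac1{\sqrt n}\Bigr), & \hat v-v^*&=O\Bigl(\frac T{\sqrt n}\Bigr) &&\text{if }\mu=0,\\
\rho&=O\Bigl(\frac1{\sqrt{nT}}+\frac1n\Bigr), & \hat v-v^*&=O\Bigl(\sqrt{\frac Tn}+\frac Tn\Bigr) &&\text{if }\mu>0.
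\end{align*}
\end{corollary}
\begin{proof}
The left-hand side of~\eqref{eq:small} is $O(n^{-1/2})$ uniformly in $T$. Apply part 2 of Theorem~\ref{thm:main}.
\end{proof}

For fixed $n\ge n_0$, the conservatism is therefore linear in $T$.
If $\mu>0$, it grows only like $\sqrt T$ in the range $T\le n$.

\subsection{Sufficient Conditions for Growth and Nondegeneracy}

For strongly convex problems with third moments, it is enough that the optimal cost have variance of order $T$.

\begin{proposition}\label{prop:suff}
Let Assumption~\ref{as:reg} hold.
\begin{enumerate}
\item If $f_t-\mu\norm{x_t}^2$ is convex in $(x_{t-1},x_t)$ for all $t<T$, then $\mu$ is a growth modulus.
\item Suppose that $\mu>0$ is a growth modulus, that $\bbE\norm{\xi_t-\xi_t'}^3\le\sigma_3^3$ for all $t$, and that the total cost of $x^*$ has variance at least $\kappa N>0$.
Then Assumption~\ref{as:nondeg} holds with $s=\min\{s_0/2,\ \mu s_0^2/(4M^2)\}$, where $s_0:=\kappa^2/(l\sigma_3)^3$.
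\end{enumerate}
\end{proposition}
\begin{proof}
For a policy $x$, put $r^2:=N^{-1}\sum_t\bbE_\nu\norm{x_{t-1}-x^*_{t-1}}^2$.
In part 1, every $\theta\in(0,1)$ gives
\[
v^*\le J((1-\theta)x^*+\theta x)\le(1-\theta)v^*+\theta J(x)-\theta(1-\theta)\mu Nr^2.
\]
Subtract $v^*$, divide by $\theta$, and let $\theta\to0$.

In part 2, the total cost of $x^*$ telescopes to $v^*+\sum_tm_t$, where $m_t:=Q_t^*(x_{t-1}^*;\xi_t)-\calQ^*_{t-1}(x^*_{t-1})$.
These are martingale differences with $\bbE_\nu|m_t|^3\le(l\sigma_3)^3$.
By the Cauchy--Schwarz inequality,
\[
\kappa N\le\sum_t\bbE_\nu m_t^2\le\Bigl(N(l\sigma_3)^3\sum_t\bbE_\nu|m_t|\Bigr)^{1/2},
\]
so $\sum_t\bbE_\nu\omega_t^*(x^*_{t-1})\ge s_0N$.
Moreover, $|\omega_t^*(y)-\omega_t^*(y')|$ is at most the standard deviation of $Q_t^*(y;\xi_t)-Q_t^*(y';\xi_t)$, hence at most $M\norm{y-y'}$.
The left-hand side in Assumption~\ref{as:nondeg} is thus at least $N(\mu r^2+[s_0-Mr]_+)$.
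This is at least $sN$ both when $Mr\le s_0/2$ and when $Mr>s_0/2$.
\end{proof}

The assumptions also cover piecewise linear problems.

\begin{example}[Inventory Control]
Let $\calX_t=\Xi_t=[0,1]$, $f_1=c_Ox_1$, and
\[
f_t=c_H[x_{t-1}-\xi_t]_++c_B[\xi_t-x_{t-1}]_++c_O[x_t-x_{t-1}+\xi_t]_+,\qquad t\ge2,
\]
with holding, backlogging and ordering costs $c_H>c_O\ge0$ and $c_B>0$.
Suppose that each demand has a density bounded below by $p_0>0$ on $[0,1]$.
Assumption~\ref{as:reg} holds with $l=M=\max\{c_H,c_B\}+c_O$.
The mean of the first two terms has second derivative at least $(c_H+c_B)p_0$ in $x_{t-1}$.
Since $\xi_t$ is independent of $x_{t-1}$, the argument for part 1 of Proposition~\ref{prop:suff} gives $\mu=(c_H+c_B)p_0/2$.

The function $Q_t^*(y;\cdot)$ has slope at most $-(c_H-c_O)$ on $[0,y]$ and at least $c_B$ on $[y,1]$.
One of these intervals has length at least $1/2$, so $\omega_t^*(y)\ge s:=p_0\min\{c_H-c_O,c_B\}/16$ for every $y$.
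None of these constants depends on $T$.
\end{example}

\section{Proof of the Guarantee}\label{sec:proof}

Assumption~\ref{as:reg} is in force throughout this section.

\subsection{Decomposition of the Out-of-Sample Cost}

Define the sampling error and the premium at a state $y\in\calX_{t-1}$ by
\[
e_t(y):=\pair{Q_t(y;\cdot)}{\nu_t-\hat\nu_t},\qquad
b_t(y):=\calQ_{t-1}(y)-\pair{Q_t(y;\cdot)}{\hat\nu_t}.
\]
We have $0\le b_t\le l\rho$, because $\hat\nu_t\in\calP_t$ and $Q_t(y;\cdot)$ is $l$-Lipschitz.
Put
\[
\zeta_{t,k}:=\int\norm{\hat\xi_{t,k}-\xi}\,d\nu_t(\xi),\qquad
\hat\sigma_t:=\frac1n\sum_{k=1}^n\zeta_{t,k},\qquad
u_t:=\norm{e_t}_\infty+l\rho+l[\hat\sigma_t-\sigma]_+.
\]
We also write $\calE:=v^\Eval-v^*$ and $U:=\sum_tu_t$, and
\[
S:=\sum_t\bbE_\nu e_t(x^*_{t-1}),\qquad
Y:=\sum_t\bbE_\nu\bigl|e_t(\hat x_{t-1})-e_t(x^*_{t-1})\bigr|,\qquad
B:=\sum_t\bbE_\nu b_t(\hat x_{t-1}).
\]

\begin{lemma}\label{lem:decomp}
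For every realization of the data,
\begin{equation}\label{eq:decomp}
\hat v-v^*\le lN\rho-S,\qquad v^\Eval-\hat v\le S+Y-B,\qquad \calE\le Y+lN\rho\le2U.
\end{equation}
\end{lemma}
\begin{proof}
For a policy $x$, let $\Delta_t:=f_t(x_{t-1},x_t;\xi_t)+\calQ_t(x_t)-Q_t(x_{t-1};\xi_t)\ge0$.
Since $\calQ_T=0$,
\begin{equation}\label{eq:telescope}
\sum_{t=1}^Tf_t(x_{t-1},x_t;\xi_t)=\hat v+\sum_{t=1}^T\Delta_t+\sum_t\bigl[Q_t(x_{t-1};\xi_t)-\calQ_{t-1}(x_{t-1})\bigr].
\end{equation}
Given $\xi_2,\dots,\xi_{t-1}$, the bracket has mean $e_t(x_{t-1})-b_t(x_{t-1})$.
Taking $x=x^*$ gives $v^*\ge\hat v+S-lN\rho$.
Taking $x=\hat x$, for which every $\Delta_t$ vanishes, gives the second inequality.
Adding the two gives $\calE\le Y+lN\rho$.
Finally, $Y\le2\sum_t\norm{e_t}_\infty$.
\end{proof}

The policy $\hat x$ depends on all the data.
In contrast, $x^*$ depends on none, and $Q_t$ depends only on the data of stages after $t$.
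Hence $S$ is a martingale sum when the data are revealed backward in time, and it is only of order $\sqrt N$.
The next lemma, proved in Appendix~\ref{sec:appendix}, contains all the probability estimates we need.

\begin{lemma}\label{lem:conc}
We have $\bbE S^2\le l^2\sigma^2N/n$.
There is a universal constant $C_0$ such that, for any fixed $a>0$, the following hold simultaneously with probability at least $1-\beta$:
\begin{align}
|S|&\le C_0\,l\sigma\sqrt{N/\bar n}, & U&\le lN\rho+C_0N(l\sigma+MD\sqrt d)/\sqrt{\bar n},\label{eq:SU}\\
Y&\le C_0NMD\sqrt{d/\bar n}, & Y&\le a\sum_t\bbE_\nu\norm{\hat x_{t-1}-x^*_{t-1}}^2+\frac{C_0NM^2d}{a\bar n}.\label{eq:Y}
\end{align}
\end{lemma}

\subsection{Lower Bound on the Total Premium}

By~\eqref{eq:decomp}, the guarantee holds whenever $B\ge S+Y$, so we need a lower bound on $B$.
We first bound the premium in terms of the mean absolute deviation of the robust value function,
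\[
\omega_t(y):=\int\bigl|Q_t(y;\xi)-\pair{Q_t(y;\cdot)}{\nu_t}\bigr|\,d\nu_t(\xi).
\]

\begin{lemma}\label{lem:premium}
If $\rho\le\sigma$, then $b_t(y)\ge\frac\rho\sigma\bigl(\frac12\omega_t(y)-u_t\bigr)$ for all $t\ge2$ and $y\in\calX_{t-1}$.
\end{lemma}
\begin{proof}
Fix the data and let $h:=Q_t(y;\cdot)$.
Draw $\xi\sim\nu_t$ and $\hat\xi\sim\hat\nu_t$ independently.
Let $p'$ be the law of the point that equals $\xi$ if $h(\xi)>h(\hat\xi)$, and $\hat\xi$ otherwise.
Then $W(p',\hat\nu_t)\le\hat\sigma_t$, and
\[
\gamma:=\pair{h}{p'-\hat\nu_t}=\iint[h(\xi)-h(\hat\xi)]_+\,d\hat\nu_t(\hat\xi)\,d\nu_t(\xi)\le l\hat\sigma_t.
\]
Jensen's inequality in $\hat\xi$ gives
\[
\gamma\ge\int[h(\xi)-\pair h{\hat\nu_t}]_+\,d\nu_t(\xi)\ge\tfrac12\omega_t(y)-|e_t(y)|.
\]
Let $m:=\max\{\sigma,\hat\sigma_t\}\ge\rho$.
The mixture $(1-\rho/m)\hat\nu_t+(\rho/m)p'$ belongs to $\calP_t$.
Since $\gamma/m\le l$, we get
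\[
b_t(y)\ge\frac{\rho\gamma}m=\frac\rho\sigma\Bigl(\gamma-\frac\gamma m(m-\sigma)\Bigr)\ge\frac\rho\sigma\bigl(\gamma-l[\hat\sigma_t-\sigma]_+\bigr)\ge\frac\rho\sigma\Bigl(\frac12\omega_t(y)-u_t\Bigr).\qedhere
\]
\end{proof}

Assumption~\ref{as:nondeg} concerns $\omega_t^*$, so we must compare it with $\omega_t$.
The direct bound on $\norm{Q_t-Q_t^*}_\infty$ accumulates the errors of all later stages, and using it would force $n$ to grow with $T$.
The next lemma avoids this by averaging along the trajectory.

\begin{lemma}\label{lem:transfer}
For every realization of the data,
\[
\sum_t\bbE_\nu\bigl|\omega_t(\hat x_{t-1})-\omega_t^*(\hat x_{t-1})\bigr|\le4\sqrt{MDNU}.
\]
\end{lemma}
\begin{proof}
For $1\le t\le T$, let $G_t:=\calQ_t-\calQ_t^*$, $H_t:=Q_t-Q_t^*$, and $c_t:=\min_{\calX_t}G_t$. Put $\Lambda:=2MD$.
The function $G_t$ is $2M$-Lipschitz, so its values lie in $[c_t,c_t+\Lambda]$.
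The same is true of $H_t$, because $Q_t$ and $Q_t^*$ are minima of objectives that differ by $G_t$.
By the definitions of $e_t$ and $b_t$,
\begin{equation}\label{eq:drift}
\pair{H_t(y;\cdot)}{\nu_t}=G_{t-1}(y)+e_t(y)-b_t(y),\qquad|e_t(y)-b_t(y)|\le u_t.
\end{equation}
The left-hand side is at least $c_t$ for every $y$. Therefore $c_{t-1}\ge c_t-u_t$.

Along the trajectory of $\hat x$, define
\[
g_t:=G_t(\hat x_t)-c_t,\qquad h_t:=H_t(\hat x_{t-1};\xi_t)-c_t,\qquad\bar h_t:=\bbE_\nu[h_t\mid\xi_2,\dots,\xi_{t-1}].
\]
All three lie in $[0,\Lambda]$.
By~\eqref{eq:drift} and the bound on $c_{t-1}$, we have $\bar h_t\ge g_{t-1}-2u_t$.
Since $\hat x_t$ attains the minimum in~\eqref{eq:recursion},
\[
h_t-g_t=\Delta_t^*:=f_t(\hat x_{t-1},\hat x_t;\xi_t)+\calQ_t^*(\hat x_t)-Q_t^*(\hat x_{t-1};\xi_t)\ge0.
\]
The identity~\eqref{eq:telescope}, written for the true recursion, gives $\sum_{t=1}^T\bbE_\nu\Delta_t^*=\calE$.

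It follows that $h_t^2\le g_t^2+2\Lambda\Delta_t^*$ and $\bar h_t^2\ge g_{t-1}^2-4\Lambda u_t$. Hence
\[
\bbE_\nu(h_t-\bar h_t)^2=\bbE_\nu h_t^2-\bbE_\nu\bar h_t^2\le\bbE_\nu g_t^2-\bbE_\nu g_{t-1}^2+2\Lambda\,\bbE_\nu\Delta_t^*+4\Lambda u_t.
\]
Sum over $t$, and use $g_T=0$ and $\calE\le2U$, to obtain
\[
\sum_t\bbE_\nu(h_t-\bar h_t)^2\le2\Lambda\calE+4\Lambda U\le16MDU.
\]
By the triangle inequality, $\bbE_\nu|\omega_t(\hat x_{t-1})-\omega_t^*(\hat x_{t-1})|\le\bbE_\nu|h_t-\bar h_t|$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C:=1024C_0$.
Work on the event of Lemma~\ref{lem:conc}, with $a=\mu/(32K)$ if $\mu>0$ and $a=1$ otherwise.
We claim that
\begin{equation}\label{eq:claim}
|S|\le\frac{lN\rho}{8K}\qquad\text{and}\qquad Y\le\frac{lN\rho}{8K}.
\end{equation}
The bound on $S$ follows from~\eqref{eq:radius} and~\eqref{eq:SU}.
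If the first entry attains the minimum in~\eqref{eq:radius}, the bound on $Y$ follows from the first inequality in~\eqref{eq:Y}.
Otherwise $\mu>0$, and the second inequality in~\eqref{eq:Y}, together with~\eqref{eq:growth}, \eqref{eq:radius} and~\eqref{eq:decomp}, gives
\[
Y\le\frac{\calE}{32K}+\frac{32C_0KNM^2d}{\mu\bar n}\le\frac{Y+lN\rho}{32K}+\frac{lN\rho}{32K}\le\frac Y2+\frac{lN\rho}{16K}.
\]
This proves~\eqref{eq:claim}. Substituting it into~\eqref{eq:decomp} proves part 1.

For part 2, conditions~\eqref{eq:small} and~\eqref{eq:SU} give $U\le Ns^2/(256\max\{s,MD\})$.
Thus $2U\le sN/128$ and $2\sqrt{MDNU}\le sN/8$.
Also $l\rho\le s\le l\sigma$, so Lemma~\ref{lem:premium} applies.
Assumption~\ref{as:nondeg} for the policy $\hat x$, Lemma~\ref{lem:transfer}, and $\calE\le2U$ yield
\[
\sum_t\bbE_\nu\omega_t(\hat x_{t-1})\ge sN-2U-4\sqrt{MDNU}.
\]
By Lemma~\ref{lem:premium},
\[
B\ge\frac\rho\sigma\Bigl(\frac{sN}2-2U-2\sqrt{MDNU}\Bigr)\ge\frac{sN\rho}{4\sigma}=\frac{lN\rho}{4K}.
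\]
By~\eqref{eq:claim} we have $B\ge S+Y$, so~\eqref{eq:decomp} gives $v^\Eval\le\hat v$.
\end{proof}

\section{Optimality and Degenerate Problems}\label{sec:sharp}

\subsection{Matching Lower Bounds}

Fix $\mu\ge0$. Let $\calX_t=[-1,1]$, let $\Xi_t=[-1,1]^2$ with the $\ell_1$ norm, and write $\xi_t=(\eta_t,\chi_t)$. Set
\begin{equation}\label{eq:hard}
f_1=\mu x_1^2,\qquad f_t=2+\eta_t+x_{t-1}\chi_t+\mu x_t^2\quad(t\ge2).
\end{equation}
Call a law \emph{admissible} if all $\eta_t$ and $\chi_t$ are independent random signs, with means $\theta$ and $\tau_t$, respectively, in $[-1/4,1/4]$.
For $t\ge2$, both $Q_t(y;\xi_t)$ and $Q_t^*(y;\xi_t)$ equal $\eta_t+y\chi_t$ plus a constant.
So Assumption~\ref{as:reg} holds, in both of its cases, with $l=M=d=1$, $D=2$ and $\sigma=5$.
By Jensen's inequality, $\omega_t^*\ge\bbE|\eta_t-\theta|=1-\theta^2$, so Assumption~\ref{as:nondeg} holds with $s=3/4$.
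By Proposition~\ref{prop:suff}, $\mu$ is a growth modulus.
For fixed $\beta$, Theorem~\ref{thm:main} gives a conservatism of order
\[
\Psi:=\sqrt{\frac Nn}+N\min\Bigl\{\frac1{\sqrt n},\frac1{\mu n}\Bigr\}
\]
at a radius of order $\Psi/N$.
We match both by the testing methods of Le Cam and Assouad (see~\cite{Tsybakov}).

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for problem~\eqref{eq:hard} and all $n,N\ge1$.
\begin{enumerate}
\item Suppose that a procedure maps the data to a policy $\tilde x$ and a number $\tilde v$, and that $\bbP(J(\tilde x)\le\tilde v)\ge7/8$ under every admissible law.
Then $\bbP(\tilde v-v^*\ge c\Psi)\ge1/8$ under some admissible law.
\item If the model~\eqref{eq:recursion} satisfies $\bbP(v^\Eval\le\hat v)\ge7/8$ under every admissible law, then $\rho\ge c\Psi/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
A sign of mean $\theta$ has Kullback--Leibler divergence at most $\theta^2$ from a fair sign.
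By Pinsker's inequality, $m$ independent such signs are within total variation distance $|\theta|\sqrt m$ of $m$ fair signs.

For part 1, first let all $\tau_t=0$, so that $v^*=N(2+\theta)$.
Under $\theta=1/(4\sqrt{nN})$, the event $\tilde v\ge2N+\frac14\sqrt{N/n}$ has probability at least $7/8$.
Under $\theta=0$ it therefore has probability at least $5/8$, and there it reads $\tilde v-v^*\ge\frac14\sqrt{N/n}$.

Next let $\theta=0$ and $\tau_t=\epsilon_t\tau$, where $\tau:=1/(8\sqrt n)$ and the $\epsilon_t$ are independent fair signs. Put
\[
g:=\max_{|y|\le1}\{\tau y-\mu y^2\}\ge\min\{\tau/2,\ \tau^2/(4\mu)\}.
\]
Then $v^*=N(2-g)$, and
\[
J(\tilde x)-v^*\ge\sum_t\bbE_\nu\bigl[\mu\tilde x_{t-1}^2+\tau_t\tilde x_{t-1}+g\bigr].
\]
Each term is nonnegative, and it is at least $g$ if $\epsilon_t\bbE_\nu\tilde x_{t-1}\ge0$.
The number $\bbE_\nu\tilde x_{t-1}$ is a function of the data and of $\epsilon_2,\dots,\epsilon_{t-1}$.
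Flipping $\epsilon_t$ changes the law of the data by at most $1/4$ in total variation, so $\epsilon_t\bbE_\nu\tilde x_{t-1}\ge0$ with probability at least $3/8$.
The fraction of such stages has mean at least $3/8$, and hence is at least $1/8$ with probability at least $1/4$.
For some fixed choice of the $\epsilon_t$, we thus have $\bbP(J(\tilde x)-v^*\ge Ng/8)\ge1/4$, and so $\bbP(\tilde v-v^*\ge Ng/8)\ge1/8$.
The larger of the two lower bounds proves part 1.

For part 2, take all means equal to zero and $x^*=0$.
Then $nS$ is a sum of $nN$ fair signs, so $\bbE S^2=N/n$ and $\bbE S^4\le3(N/n)^2$.
By symmetry and the Paley--Zygmund inequality,
\[
\bbP\bigl(S>\tfrac14\sqrt{N/n}\bigr)\ge\tfrac12\cdot\tfrac13\bigl(\tfrac{15}{16}\bigr)^2>\tfrac18.
\]
The guarantee implies $\hat v\ge v^*$, hence $S\le N\rho$ by~\eqref{eq:decomp}.
Therefore $N\rho\ge\frac14\sqrt{N/n}$.

Now take the law given by part 1 for $(\hat x,\hat v)$.
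Lemma~\ref{lem:conc} and Chebyshev's inequality give $\bbP(|S|>20\sqrt{N/n})\le1/16$.
With positive probability, then,
\[
c\Psi\le\hat v-v^*\le N\rho+20\sqrt{N/n}\le81N\rho.
\]
Decreasing $c$ finishes the proof.
\end{proof}

\subsection{Sharp Growth of the Radius for Arbitrary Costs}

We now drop Assumptions~\ref{as:reg} and~\ref{as:nondeg}.
Write $W_t:=W(\nu_t,\hat\nu_t)$ and $w_n:=\max_t\bbE W_t$, and let $\sigma_q>0$ satisfy $\bbE\norm{\xi_t-\xi_t'}^q\le\sigma_q^q$ for all $t$.
The independent coupling shows that $w_n\le\sigma_1$.
The upper bound below combines the coverage argument of~\cite{ZS} with a sharper deviation inequality. Related inequalities for $W_t$ are in~\cite{DM}.

\begin{theorem}\label{thm:general}
Let $q>2$ and $\sigma_q<\infty$.
\begin{enumerate}
\item There is a constant $C_q$, depending only on $q$, such that $\bbP(v^\Eval\le\hat v)\ge1-\beta$ whenever
\[
\rho\ge w_n+C_q\sigma_q\left(\sqrt{\frac{\ln(2N/\beta)}n}+\frac1n\Bigl(\frac{nN}\beta\Bigr)^{1/q}\right).
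\]
If every $Q_t$ is $l$-Lipschitz in the uncertainty, then also $\bbP(v^\Eval\le\hat v\le v^*+2lN\rho)\ge1-\beta$.
\item If $\beta\le1/4$ and $\rho<\frac{\sigma_q}{2n}\bigl(\frac{nN}{4\beta}\bigr)^{1/q}$, then some problem with this moment bound has $\bbP(v^\Eval\le\hat v)<1-\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Fuk's inequality~\cite{Fuk}. If martingale differences $m_1,\dots,m_n$ have conditional second moments at most $A_2$ and conditional absolute $q$th moments at most $A_q$, then for $z>0$,
\[
\bbP\Bigl(\sum_km_k\ge z\Bigr)\le c_q'\,nA_qz^{-q}+\exp\bigl(-c_qz^2/(nA_2)\bigr),
\]
where $c_q,c_q'>0$ depend only on $q$.

The variable $W_t$ is $1/n$-Lipschitz in each sample.
So the $k$th difference of its Doob martingale is at most $\zeta_{t,k}/n$ in absolute value, where $\zeta_{t,k}=\int\norm{\hat\xi_{t,k}-\xi}\,d\nu_t(\xi)$ is independent of the earlier samples.
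By Jensen's inequality, we may take $A_2=(\sigma_q/n)^2$ and $A_q=(\sigma_q/n)^q$.
For large enough $C_q$, this gives $\bbP(W_t>\rho)\le\beta/N$.

With probability at least $1-\beta$, we therefore have $\nu_t\in\calP_t$ for all $t$.
On this event $\pair{Q_t(y;\cdot)}{\nu_t}\le\calQ_{t-1}(y)$, and backward induction gives $v^\Eval\le\hat v$.
In the Lipschitz case we also have $\calQ_{t-1}(y)\le\pair{Q_t(y;\cdot)}{\nu_t}+2l\rho$, and backward induction gives $\calQ_t\le\calQ_t^*+2l\rho(T-t)$.

For part 2, put $p:=2\beta/(nN)$ and $A:=\sigma_q(2p)^{-1/q}$.
Let $\calX_t=\{0\}$, $\Xi_t=[0,A]$, $f_1=0$, and $f_t=\xi_t$ for $t\ge2$.
Let $\xi_t=0$ with probability $p$ and $\xi_t=A$ otherwise.
The moment bound holds, and $v^\Eval=NA(1-p)\ge NA-A/(2n)$.
With probability at least $1-e^{-2\beta}>\beta$, some sample equals zero.
Its stage contributes at most $A-A/n+\rho$ to $\hat v$, and every other stage contributes at most $A$.
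Since $\rho<A/(2n)$, we then have $\hat v<v^\Eval$.
\end{proof}

For $q=3$ and fixed $n$, part 1 improves the radius of~\cite{ZS} from $T^{1/2}$ to $T^{1/3}$, and the conservatism from $T^{3/2}$ to $T^{4/3}$.
Both orders are sharp for a radius chosen from $n$, $T$, $\beta$ and $\sigma_3$ alone.
Indeed, part 2 bounds such a radius from below, and the problem with $f_t=\xi_t$, $\Xi_t=[0,\infty)$ and $\xi_t\equiv0$ has $\hat v-v^\Eval=N\rho$.

The problem in part 2 satisfies Assumption~\ref{as:reg} with constants independent of $T$, and it satisfies~\eqref{eq:growth} for every $\mu$.
Hence nondegeneracy cannot be removed from Corollary~\ref{cor:rates}.

\subsection{A Shared Transport Budget}

For degenerate problems, linear conservatism can be recovered by using one multiplier $\lambda>0$ for all stages.
Such penalized recursions appear in~\cite{Yang}, and are related to the duality for causal transport in~\cite{Jiang}.
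Set $\calV_T^\lambda:=0$ and
\[
V_t^\lambda(y;\xi):=\min_{z\in\calX_t}\{f_t(y,z;\xi)+\calV_t^\lambda(z)\},\qquad
\calV_{t-1}^\lambda(y):=\frac1n\sum_{k=1}^n\sup_{\xi\in\Xi_t}\bigl\{V_t^\lambda(y;\xi)-\lambda\norm{\xi-\hat\xi_{t,k}}\bigr\}.
\]
Let $x^\lambda$ be a policy attaining these minima.
For a budget $R$, put $\hat v(\lambda):=\lambda R+V_1^\lambda(x_0;\xi_1)$.

\begin{proposition}\label{prop:pooled}
Let $R:=\min\{Nw_n/\beta,\ Nw_n+\sigma_2\sqrt{N/(\beta n)}\}$, where $\sigma_2=+\infty$ is allowed.
With probability at least $1-\beta$, we have $J(x^\lambda)\le\hat v(\lambda)$ for all $\lambda>0$.
If the value functions of~\eqref{eq:recursion} with $\rho=0$ are $l$-Lipschitz in the uncertainty, then $\inf_\lambda\hat v(\lambda)\le v^*+2lR$ on the same event.
\end{proposition}
\begin{proof}
The $W_t$ are independent, and the Doob decomposition above bounds their variances by $\sigma_2^2/n$.
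By Markov's or Chebyshev's inequality, $\sum_tW_t\le R$ with probability at least $1-\beta$.

Integrating against an optimal coupling of $\nu_t$ and $\hat\nu_t$ gives
$\pair{V_t^\lambda(y;\cdot)}{\nu_t}\le\calV_{t-1}^\lambda(y)+\lambda W_t$.
By backward induction, $J(x^\lambda)\le V_1^\lambda(x_0;\xi_1)+\lambda\sum_tW_t\le\hat v(\lambda)$.

In the Lipschitz case, take $\lambda=l$.
By backward induction, every supremum is attained at its sample, and $V_t^l$ is the value function for $\rho=0$.
Thus $\calV^l_{t-1}(y)\le\pair{V_t^l(y;\cdot)}{\nu_t}+lW_t$.
One more induction gives $V_1^l(x_0;\xi_1)\le v^*+l\sum_tW_t\le v^*+lR$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For nondegenerate Lipschitz problems, a longer horizon does not call for a larger Wasserstein radius, even when the uncertainty has only two moments.
The optimal radius is of order $n^{-1/2}$ in general, and of order $(nT)^{-1/2}+n^{-1}$ under quadratic growth.
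With these radii, the DR-MCO model has the smallest possible order of conservatism.
For arbitrary costs, the radius must grow like $T^{1/q}$ under $q$th moments, unless the stages share their budget.

Our lower bounds concern $n$, $T$ and $\mu$. We do not claim that the dependence on $d$ or $s$ in Theorem~\ref{thm:main} is optimal.
Extending that theorem to stagewise dependent uncertainty, or to ambiguity sets with moment constraints, would require further arguments.

\appendix
\section{Concentration of the Sampling Errors}\label{sec:appendix}

In this section we prove Lemma~\ref{lem:conc}. The symbol $\lesssim$ hides universal constants.
For $p=1,2$, let $\norm X_{\psi_p}:=\inf\{c>0:\bbE\exp(|X/c|^p)\le2\}$.
Let $\norm\cdot_\psi$ denote the $L^2$ norm in the finite variance case and the $\psi_2$ norm in the sub-Gaussian case.
In both cases $\norm X_{L^2}\le\norm X_\psi\le\norm X_{\psi_2}$.
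By Markov's inequality and $\ln(e/\beta)\le1/\beta$, each of the bounds
\begin{equation}\label{eq:tails}
|X|\lesssim\norm X_\psi\sqrt{n/\bar n},\qquad|X|\lesssim\norm X_{\psi_1}\,n/\bar n
\end{equation}
holds with probability at least $1-\beta/4$.

We also use Dudley's inequality in tail form~\cite[Theorem 8.1.6]{Vershynin}.
Suppose that a continuous process on a compact set $F$ satisfies $\norm{X_y-X_{y'}}_{\psi_2}\le L\norm{y-y'}$.
Then for $z\ge0$, with probability at least $1-2e^{-z^2}$,
\[
\sup_{y,y'\in F}|X_y-X_{y'}|\lesssim L\Bigl(\int_0^\infty\sqrt{\ln\mathcal N(F,\varepsilon)}\,d\varepsilon+z\operatorname{diam}F\Bigr),
\]
where $\mathcal N(F,\varepsilon)$ is the covering number.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
\emph{The sum $S$.}
By Jensen's inequality, $\norm{\zeta_{t,k}}_\psi\le\sigma$.
For fixed $\xi\in\Xi_t$, let $\varphi_t(\xi):=\bbE_\nu Q_t(x^*_{t-1};\xi)$.
This function is $l$-Lipschitz and depends only on the data of stages after $t$. Moreover,
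\[
S=\sum_t\sum_{k=1}^n\frac1n\bigl(\pair{\varphi_t}{\nu_t}-\varphi_t(\hat\xi_{t,k})\bigr).
\]
Reveal the samples one at a time, in decreasing order of $t$.
The summands are then martingale differences.
Each is at most $l\zeta_{t,k}/n$ in absolute value, and $\zeta_{t,k}$ is independent of the samples revealed before it.
Orthogonality gives $\bbE S^2\le l^2\sigma^2N/n$.
In the sub-Gaussian case, each summand has conditional moment generating function at most $\exp(C'\lambda^2l^2\sigma^2/n^2)$ at every $\lambda\in\bbR$, with $C'$ universal, and these bounds multiply.
In both cases,
\begin{equation}\label{eq:normS}
\norm S_\psi\lesssim l\sigma\sqrt{N/n}.
\end{equation}
The same argument within one stage gives $\norm{e_t(y)}_\psi\lesssim l\sigma/\sqrt n$ for fixed $y$, and $\norm{\hat\sigma_t-\bbE\hat\sigma_t}_\psi\lesssim\sigma/\sqrt n$.
Since $\bbE\hat\sigma_t\le\sigma$, we also get $\norm{[\hat\sigma_t-\sigma]_+}_\psi\lesssim\sigma/\sqrt n$.

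\emph{Uniform bounds.}
Condition on the data of stages after $t$, which fixes $Q_t$.
Since $|Q_t(y;\cdot)-Q_t(y';\cdot)|\le M\norm{y-y'}$, Hoeffding's inequality gives $\norm{e_t(y)-e_t(y')}_{\psi_2}\lesssim M\norm{y-y'}/\sqrt n$.
For $y\in\calX_{t-1}$ and $r>0$, let
\[
\Phi_t(y,r):=\sup\{|e_t(y')-e_t(y)|:\ y'\in\calX_{t-1},\ \norm{y'-y}\le r\}.
\]
The index set has covering number at most $(3r/\varepsilon)^d$ for $\varepsilon<r$, and one for $\varepsilon\ge r$.
By Dudley's inequality, there is a universal $C_1$ such that, with $\tau:=C_1M\sqrt{d/n}$,
\begin{equation}\label{eq:dudley}
\bbP(\Phi_t(y,r)>z\tau r)\le2e^{-z^2}\qquad(z\ge1).
\end{equation}
This holds conditionally, hence also unconditionally.
In particular, $\norm{\Phi_t(y,D)}_{\psi_2}\lesssim\tau D$.

Fix points $y_t\in\calX_{t-1}$.
Then $\norm{e_t}_\infty\le|e_t(y_t)|+\Phi_t(y_t,D)$ and $Y\le2\sum_t\Phi_t(y_t,D)$.
The triangle inequality yields
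\begin{equation}\label{eq:normUY}
\norm{U-lN\rho}_\psi\lesssim N(l\sigma+MD\sqrt d)/\sqrt n,\qquad\norm Y_\psi\lesssim NMD\sqrt{d/n}.
\end{equation}

\emph{Localization.}
For $y\in\calX_{t-1}$, define
\[
Z_t(y):=\sup_{y'\in\calX_{t-1}}\bigl\{|e_t(y')-e_t(y)|-a\norm{y'-y}^2\bigr\}\ge0.
\]
Fix $z\ge1$ and put $r_j:=2^{j+2}z\tau/a$ for $j\ge0$.
By~\eqref{eq:dudley}, outside an event of probability at most $\sum_{j\ge0}2\exp(-4^jz^2)\le4e^{-z^2}$, we have
\[
\Phi_t(y,r_j)\le2^jz\tau r_j=ar_j^2/4\qquad\text{for all }j\ge0.
\]
If $r_{j-1}<\norm{y'-y}\le r_j$ with $j\ge1$, then $|e_t(y')-e_t(y)|\le ar_{j-1}^2\le a\norm{y'-y}^2$.
If $\norm{y'-y}\le r_0$, then $|e_t(y')-e_t(y)|\le ar_0^2/4=4z^2\tau^2/a$.
Thus $\bbP(Z_t(y)>4z^2\tau^2/a)\le4e^{-z^2}$, and so $\norm{Z_t(y)}_{\psi_1}\lesssim\tau^2/a$ uniformly in $y$.

Let $Z:=\sum_t\bbE_\nu Z_t(x^*_{t-1})$.
The law of $x^*_{t-1}$ does not depend on the data, so Jensen's inequality and the triangle inequality give
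\begin{equation}\label{eq:normZ}
\norm Z_{\psi_1}\lesssim NM^2d/(an).
\end{equation}
By the definition of $Z_t$, we have $Y\le a\sum_t\bbE_\nu\norm{\hat x_{t-1}-x^*_{t-1}}^2+Z$.
Apply~\eqref{eq:tails} to the four variables in~\eqref{eq:normS}, \eqref{eq:normUY} and~\eqref{eq:normZ}.
A union bound over the four events proves~\eqref{eq:SU} and~\eqref{eq:Y}.
\end{proof}

\end{document}
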